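# The Sample Complexity of Recovering Tree Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many examples are needed to recover the tree of a Conditional Random Field (CRF) with local inputs, and we give polynomial-time algorithms which attain the bound. The input distribution and the vertex degrees are arbitrary. Consider $n$ outputs with bounded arities and log-potentials, and let $\epsilon$ be the margin by which global Conditional Mutual Information favors the true edges. Given $m \gtrsim \epsilon^{-2}\log n$ examples, the best possible learner misses $\tilde\Theta(n/(\epsilon m))$ edges, until this number reaches one. For a fixed margin, $O(\log n)$ examples therefore reveal 99% of the edges, whereas the whole tree requires nearly linearly many. A single convex program achieves both of these guarantees. We also show that maximum degree $\Delta$ already forces $\min\{e^\Delta,n\}^{\Omega(1)}$ examples. Without inputs, $O(\log n)$ examples reveal the whole tree at every degree.

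## 1. Introduction

Trees are the best understood graphical models. The algorithm of Chow and Liu (1968) weights each pair of variables by its mutual information and returns a maximum spanning tree. If the true edges win by a fixed margin, it recovers a tree on $n$ variables from $O(\log n)$ examples, whatever the degrees.

Bradley and Guestrin (2010) sought the same guarantee for conditional models $P(\mathcal Y|\mathcal X)$. Here the correct weight is the *global Conditional Mutual Information (CMI)* $I(Y_i;Y_j|\mathcal X)$. It depends on all of the inputs even when each factor sees only a few, and estimating it appears to require the very structure being sought (Sutton & McCallum, 2010). Bradley and Guestrin therefore studied a class of local edge scores. They proved that $O(\log n)$ examples suffice when such a score ranks the edges correctly by a margin, and that every score in the class fails on some tree CRF. This leaves two questions. Can an efficient algorithm succeed whenever global CMI would? Can it do so from logarithmically many examples?

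We answer both. The answer to the first is yes. The answer to the second is yes for almost all of the edges, and no for the whole tree.

- An iterated spanning tree algorithm misses $\tilde O(n/(\epsilon m))$ edges (Theorem 5). It runs in polynomial time for fixed margin, arity and potential bound.
- A convex program, whose running time does not depend on the margin, recovers all but an $\alpha$ fraction of the edges from $O(\log n/(\alpha\epsilon)^2)$ examples. It recovers the whole tree from $\tilde O(n/\epsilon+1/\epsilon^2)$ examples (Theorems 6 and 9).
- Every learner, efficient or not, misses $\tilde\Omega(n/(\epsilon m))$ edges on some model (Theorem 11).
- The cost of exact recovery grows exponentially with the maximum degree, until it becomes polynomial in $n$ (Theorem 12).

## 2. The Recovery Problem

There are $n\ge3$ outputs $Y_i$ with local inputs $X_i$, each taking at most $R$ values. We write $y_{ij}=(y_i,y_j)$, and similarly for $x_{ij}$. A *tree CRF* with spanning tree $T$ is

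$$P(y|x)=\frac1{Z(x)}\exp\sum_{ij\in T}\theta^*_{ij}(y_{ij},x_{ij}),\qquad |\theta^*_{ij}|\le B,$$

where $B\ge1$. The distribution $P(\mathcal X)$ is arbitrary and unknown. Let $I_{ij}=I(Y_i;Y_j|\mathcal X)$.

**Definition:** The model has *margin* $\epsilon$ if $I_{ij}-I_{kl}\ge\epsilon$ whenever $kl\notin T$ and $ij$ lies on the path from $k$ to $l$ in $T$. We call the class of such models $\mathcal P(n,R,B,\epsilon)$.

This is the Score Decay Assumption of Bradley and Guestrin (2010), applied to global CMI itself. Since the potentials are positive, every model with $I_{ij}>0$ on all edges has some positive margin.

A learner knows $R,B,\epsilon$ and receives i.i.d. examples $(x^t,y^t)$, $t=1,\dots,m$. The error of a forest $F$ is $\mathrm{err}(F)=|T\setminus F|$. Throughout, $\epsilon,\gamma\in(0,1/2]$, logarithms are natural, and $C,c>0$ are absolute constants which may change between occurrences.

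We use the exchange theorem of Brualdi (1969): for each spanning tree $T'$, there is a bijection $\sigma:T\setminus T'\to T'\setminus T$ such that each edge $e$ lies on the $T$-path between the endpoints of $\sigma(e)$. We also use the pointwise information

$$\iota_{ij}(x,y)=\log\frac{P(y_{ij}|x)}{P(y_i|x)P(y_j|x)}.$$

**Lemma 1** *We have $|\iota_{ij}|\le4B$. Let $\hat I_{ij}$ denote either $\sum_t\iota_{ij}(x^t,y^t)$ or $\sum_tI(Y_i;Y_j|\mathcal X=x^t)$. If $m\ge CB^2\epsilon^{-2}\log(n/\gamma)$, then with probability at least $1-\gamma/2$, every spanning tree $T'$ satisfies*

$$\sum_{e\in T}\hat I_e-\sum_{e\in T'}\hat I_e\ \ge\ \frac{m\epsilon}2\,\mathrm{err}(T').$$

**Proof:** Deleting one factor on the path from $i$ to $j$ makes $Y_i$ and $Y_j$ independent given $x$. Thus $P(y_{ij}|x)$ is proportional to a product distribution times a function with values in $[e^{-B},e^B]$, which gives $|\iota_{ij}|\le4B$. By Hoeffding's inequality, $|\hat I_{ij}-mI_{ij}|\le m\epsilon/4$ for all pairs, with the stated probability. Now sum $\hat I_e-\hat I_{\sigma(e)}\ge m\epsilon/2$ over $e\in T\setminus T'$. ■

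The learner cannot compute $\hat I$. It appears only in the analysis.

### 2.1. Related Work

Finite-sample guarantees for Chow-Liu are well developed (Bresler & Karzand, 2020; Bhattacharyya et al., 2021). Friedman et al. (1997) used global CMI with a single class variable as input. Schmidt et al. (2008) and Chechetka and Guestrin (2010) give practical CRF structure learners. Yang et al. (2013) and Cheng et al. (2014) prove recovery for conditional models by $\ell_1$-regularized neighborhood regression, under eigenvalue and incoherence conditions which an arbitrary $P(\mathcal X)$ can violate. Meshi et al. (2013) show that finding the best max-margin tree predictor is NP-hard. We know of no earlier matching bounds for tree CRFs.

Neighborhood methods for Markov random fields need a number of examples exponential in the degree (Bresler et al., 2008; Klivans & Meka, 2017). Santhanam and Wainwright (2012) proved this necessary using dense subgraphs. We show that, with inputs, it is necessary on trees.

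Our first algorithm uses the description-length argument of Barron and Cover (1991). Our second uses the tree-reweighted bound of Wainwright et al. (2005), who also optimize its edge weights for inference; Wainwright (2006) studies it as a surrogate likelihood. Our lower bounds hide a confounder in the conditioning variables, as do Shah and Peters (2020). The construction for Theorem 11 is related to the result of Kong and Valiant (2018) that detecting a linear signal under unrestricted covariance takes linearly many examples. The construction for Theorem 12 uses reconstruction on trees from noisy leaves (Evans et al., 2000; Janson & Mossel, 2004).

## 3. Recovering Tree CRFs at the Optimal Rate

We avoid estimating global CMI for all pairs. Instead, we score an arc $j\to i$ by the loss of the best predictor of $Y_i$ from $(Y_j,\mathcal X)$ found so far. A poor predictor can only make an arc look worse, so we need good predictors only on the true arcs. A partly correct tree supplies many of these, and they in turn yield a better tree.

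### 3.1. Branch Scores

**Definition:** A *branch* $S$ is a tree on a subset of the outputs, directed away from a root $j$ which has exactly one child $i$. Its *top arc* is $j\to i$, and $|S|$ is its number of edges. Parameters $\theta$ on these edges define

$$Q_{S,\theta}(y_{S\setminus j}|y_j,x)\propto\exp\sum_{e\in S}\theta_e(y_e,x_e).$$

Let $\Gamma$ be the set of multiples of $1/(nm)$ in $[-B,B]$, and let $\Lambda=\log(2n^2|\Gamma|^{R^4})$. For $\theta$ with entries in $\Gamma$, define

$$Score(S,\theta)=-\sum_t\log Q_{S,\theta}(y^t_i|y^t_j,x^t)+\Lambda|S|.$$

The ideal loss of the arc is $\ell^*_{j\to i}=-\sum_t\log P(y_i^t|y_j^t,x^t)$. No score falls much below it.

**Lemma 2** *With probability at least $1-\gamma/2$, every $(S,\theta)$ satisfies $Score(S,\theta)\ge\ell^*_{j\to i}-\log(2/\gamma)$, where $j\to i$ is the top arc of $S$.*

**Proof:** A likelihood ratio has mean one, so $\mathrm E\exp(\ell^*_{j\to i}-Score(S,\theta))=e^{-\Lambda|S|}$. At most $(n^2|\Gamma|^{R^4})^k$ pairs $(S,\theta)$ have $|S|=k$, so these expectations sum to at most one. Apply Markov's inequality to the sum. ■

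We fit a branch through its joint loss

$$\ell(S,\theta)=-\sum_t\log Q_{S,\theta}(y^t_{S\setminus j}|y_j^t,x^t).$$

This is convex in $\theta$ and computable by sum-product. Rounding $\theta$ to $\Gamma$ changes it by at most 2. So in polynomial time we can find grid parameters $Fit(S)$ whose loss is within 3 of the minimum over all parameters in $[-B,B]$.

One fit provides a predictor for every arc of the branch. Let $D=\lceil e^{2B}\log(2Bnm)\rceil$. For an arc $u\to v$ of $S$, let $S_v$ be the branch consisting of that arc and the descendants of $v$ within distance $D$ of $v$.

**Lemma 3** *For every branch $S$ with grid parameters $\theta$,*

$$\sum_{(u\to v)\in S}Score(S_v,\theta)\le\ell(S,\theta)+|S|\big((D+1)\Lambda+1\big).$$

**Proof:** Fix $x$. The distribution $Q_{S,\theta}$ is the product over its arcs of the conditionals $Q_{S,\theta}(y_v|y_u,x)\propto\exp(\theta_{uv}+f_v(y_v))$, where

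$$f_v=\sum_{w\text{ child of }v}M_{wv}f_w,\qquad (M_{wv}f)(y_v)=\log\sum_{y_w}\exp\big(\theta_{vw}+f(y_w)\big).$$

Write $\mathrm{osc}(f)=\max f-\min f$. Every message $M_{wv}f$ has oscillation at most $2B$. Birkhoff's contraction theorem (1957), applied to a positive matrix with log cross-ratios at most $4B$, gives

$$\mathrm{osc}(M_{wv}f-M_{wv}f')\le\tanh(B)\,\mathrm{osc}(f-f').$$

Passing from $S$ to $S_v$ deletes at most $n$ messages, each entering at distance $D$ below $v$. Since $\tanh B\le\exp(-2e^{-2B})$, the change in $f_v$ has oscillation at most $2Bn(\tanh B)^D\le1/m$. The loss of the arc on all $m$ examples therefore changes by at most 1. Finally, each edge belongs to at most $D+1$ of the branches $S_v$. ■

### 3.2. Halving the Error

Set $s=\lceil32(2B+\log R)/\epsilon\rceil$. An *arborescence* is a spanning tree directed away from vertex 1, and one of minimum cost can be found in polynomial time (Edmonds, 1967). We direct $T$ in this way.

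> **Algorithm 1** Iterated Branch Scores
>
> Initialize $F\leftarrow\emptyset$. Set each $Cost(j\to i)$ to the score of the one-edge branch with $\theta=0$.
>
> **Repeat** $n$ times:
>
> 1. List all graphs $G$ which differ from $F$ in at most $s+1$ edges.
> 2. For each $G$ and each oriented bridge $j\to i$ of $G$ whose $i$-side is a tree, form the branch $S$ consisting of that side and $j\to i$.
> 3. For each such $S$ and each arc $u\to v$ of $S$, set $Cost(u\to v)\leftarrow\min\{Cost(u\to v),\,Score(S_v,Fit(S))\}$.
> 4. Let $F$ be the underlying tree of a minimum-cost arborescence.
>
> **Return** $F$.

We extend $Cost$ and $\ell^*$ to arborescences by summation.

**Lemma 4** *If a round starts with $\mathrm{err}(F)=K$, it ends with*

$$Cost(T)\le\ell^*(T)+m\epsilon K/4+n\big((D+1)\Lambda+4\big).$$

**Proof:** We cut $T$ into branches which the round examines. Weight each vertex by its number of incident edges in $F\triangle T$. Since $|F|\le|T|$, the total weight is at most $4K$.

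Visit the non-root vertices from the leaves upward. Mark $v$ if $v$ and the descendants reachable from it through unmarked vertices have total weight above $s$. The sets which cause marks are disjoint, so there are at most $4K/s$ marks. Next add the lowest common ancestor of every marked pair, which at most doubles the count. Let $W$ be the resulting set with vertex 1 removed, so $|W|\le8K/s$.

Let $U$ be a component of $T-(W\cup\{1\})$. It has weight at most $s$. At most one vertex of $W$ has its parent in $U$, since two such vertices would have their lowest common ancestor in $U$. Starting from $F$, toggle the edges of $F\triangle T$ which touch $U$, and delete the edge from $U$ to its child in $W$, if there is one. This changes at most $s+1$ edges. Hence the round examines the branch $S$ formed by $U$ and the arc entering it from its parent $j$.

The product of the true conditionals on the arcs of $S$ is $P(y_U|y_j,x)$. If $U$ has no child in $W$, this equals $Q_{S,\theta^*}$. Otherwise it is $Q_{S,\theta^*}$ reweighted by one message, and the two log-probabilities differ by at most $2B$. By Lemma 3 and the guarantee on $Fit$, the arcs of $S$ have total cost at most

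$$\sum_{(u\to v)\in S}\ell^*_{u\to v}+2Bm\cdot\mathbf 1[U\text{ has a child in }W]+|S|\big((D+1)\Lambda+4\big).$$

Each remaining arc enters $W$. By initialization it costs at most $m\log R+\Lambda$, and its ideal loss is nonnegative. Sum these bounds and use $|W|(2B+\log R)\le\epsilon K/4$. ■

**Theorem 5** *Let $P\in\mathcal P(n,R,B,\epsilon)$ and $m\ge CB^2\epsilon^{-2}\log(n/\gamma)$. With probability at least $1-\gamma$, Algorithm 1 returns a tree with*

$$\mathrm{err}\le\frac{Cn}{\epsilon m}\Big(e^{2B}R^4\log^2(Bnm)+\log\frac1\gamma\Big).$$

*Its running time is $n^{O((B+\log R)/\epsilon)}\,\mathrm{poly}(m,R)$.*

**Proof:** Assume the events of Lemmas 1 and 2, with $\hat I_{ij}=\sum_t\iota_{ij}(x^t,y^t)$. They cover all trees and all branches, so every round may reuse the same data.

Since $-\log P(y_i|y_j,x)=-\log P(y_i|x)-\iota_{ij}(x,y)$, the ideal loss of an arborescence is a fixed quantity minus the sum of $\hat I$ over its edges. Suppose a round starts with error $K$ and chooses $F'$ with error $K'$. Then

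$$m\epsilon K'/2\ \le\ \ell^*(F')-\ell^*(T)\ \le\ Cost(F')+n\log(2/\gamma)-\ell^*(T).$$

Now $Cost(F')\le Cost(T)$, so Lemma 4 gives $K'\le K/2+E$, where

$$E=\frac{2n}{\epsilon m}\big((D+1)\Lambda+4+\log(2/\gamma)\big).$$

The error is an integer less than $n$. It decreases strictly while it exceeds $2E$, and afterward it stays at most $2E$. The running time follows because each round fits $n^{O(s)}$ branches. ■

The first round is entirely local: $F$ is empty, so every branch has at most $s+1$ edges, and $D+1$ can be replaced by $s+1$ in the analysis. Running only this round, with $s$ multiplied by $1/\alpha$, gives error at most $\alpha n$ from $O(\log n)$ examples for fixed $\alpha,R,B,\epsilon$. Thus scores built from marginals of constant order recover almost all edges of *every* model in the class.

## 4. A Convex Program

The exponent in the running time of Algorithm 1 depends on $B/\epsilon$, and its error bound is exponential in $B$. For almost exact and for exact recovery, we now remove both drawbacks.

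### 4.1. Relaxing the Tree

Let $\mathbb T$ be the convex hull of the indicator vectors of spanning trees. Let $\mathbb L$ be the set of families $\tau=(\tau_i,\tau_{ij})$ of distributions, on all single outputs and all pairs, in which $\tau_{ij}$ has marginals $\tau_i$ and $\tau_j$. For $\rho\in\mathbb T$, put

$$H_\rho(\tau)=\sum_iH(\tau_i)-\sum_{i<j}\rho_{ij}I(\tau_{ij}).$$

If $\rho$ is a tree, this is a sum of conditional entropies. Hence it is concave in $\tau$ for every $\rho\in\mathbb T$.

We give parameters $\theta_{ij}$ to every pair. Write $\theta(y,x)=\sum_{i<j}\theta_{ij}(y_{ij},x_{ij})$, and let $\theta(\tau,x)$ be the same sum with each term averaged under $\tau_{ij}$. Define

$$A_x(\theta,\rho)=\max_{\tau\in\mathbb L}\big[\theta(\tau,x)+H_\rho(\tau)\big],\qquad L(\theta,\rho)=\sum_t\big[A_{x^t}(\theta,\rho)-\theta(y^t,x^t)\big].$$

> **Algorithm 2** Convex Tree Recovery
>
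> Minimize $L(\theta,\rho)$ to within 1, subject to $\rho\in\mathbb T$ and $\|\theta_{ij}\|_\infty\le B\rho_{ij}$ for all pairs.
>
> **Return** a maximum spanning tree $\hat T$ for the weights $\rho$.

As a maximum of affine functions, $A_x$ is convex in $(\theta,\rho)$ *jointly*. Evaluating it is a concave maximization over a polytope of polynomial size, and $\mathbb T$ has a polynomial-time separation oracle. The ellipsoid method (Grötschel et al., 1988) therefore implements Algorithm 2 in time $\mathrm{poly}(n,m,R,B)$.

The true model $(\theta^*,T)$, with $\theta^*=0$ off $T$, is feasible. Any $\tau\in\mathbb L$ agrees on $T$ with a $T$-structured distribution of entropy $H_T(\tau)$. By the Gibbs variational principle, $A_x(\theta^*,T)=\log Z(x)$, and the true marginals attain the maximum. So $L^*=L(\theta^*,T)$ equals $-\sum_t\log P(y^t|x^t)$.

Let $\kappa(\rho)=\sum_{e\notin T}\rho_e$. The tree $T$ has $\rho$-weight $n-1-\kappa(\rho)$, and $\hat T$ has weight at most $n-1-\mathrm{err}(\hat T)+\kappa(\rho)$. Therefore

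$$\mathrm{err}(\hat T)\le2\kappa(\rho).\tag{1}$$

The noise in the outputs enters $L$ linearly. Let $\mu^t$ be the marginals of $P(\cdot|x^t)$. Then

$$L(\theta,\rho)=\bar L(\theta,\rho)-\langle\theta,\Psi\rangle,\tag{2}$$

where $\bar L(\theta,\rho)=\sum_t[A_{x^t}(\theta,\rho)-\theta(\mu^t,x^t)]$ depends on the data only through the inputs, and

$$\Psi_{ij}(a,b)=\sum_t\mathbf 1[x^t_{ij}=b]\big(\mathbf 1[y^t_{ij}=a]-\mu^t_{ij}(a)\big).$$

Given the inputs, $\mathrm E\|\Psi_{ij}\|_2^2\le m$, so $\mathrm E\|\Psi_{ij}\|_1\le R^2\sqrt m$. Changing one $y^t$ changes $\|\Psi_{ij}\|_1$ by at most 2. By McDiarmid's inequality, with probability at least $1-\gamma/4$,

$$\max_{ij}\|\Psi_{ij}\|_1\le\zeta:=R^2\sqrt m+\sqrt{2m\log(4n^2/\gamma)}.\tag{3}$$

**Theorem 6** *Let $P\in\mathcal P(n,R,B,\epsilon)$ and $0<\alpha\le1$. If*

$$m\ge CB^2\,\frac{R^4+\log(n/\gamma)}{\alpha^2\epsilon^2},$$

*then Algorithm 2 has error at most $\alpha n$ with probability at least $1-\gamma$.*

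**Proof:** Taking $\tau=\mu^t$ gives $\bar L(\theta,\rho)\ge\sum_tH_\rho(\mu^t)$, with equality at the true model. Write $\rho$ as an average of trees and apply Lemma 1 with its second choice of $\hat I$. This gives

$$\bar L(\theta,\rho)-\bar L(\theta^*,T)\ge m\epsilon\kappa(\rho)/2.$$

By (3) and the constraints, $|\langle\theta-\theta^*,\Psi\rangle|\le2nB\zeta$. The computed point has $L\le L^*+1$, so $m\epsilon\kappa(\rho)/2\le2nB\zeta+1$. Now use (1). ■

### 4.2. Exact Recovery

Setting $\alpha<1/n$ in Theorem 6 would require about $n^2$ examples. To reach $n$, we prove an exponential bound which holds for fractional trees.

Let $\mathrm{Aff}(p,q)=\sum_y\sqrt{p(y)q(y)}$. Call $(i,j,k)$ a *triple* if $ij\in T$ and $k\ne i$ lies on $i$'s side of that edge. Let $h_{ijk}(x)$ be the minimum of $1-\mathrm{Aff}(P(Y_{ijk}|x),q)$ over distributions $q$ under which $Y_i\perp Y_j\,|\,Y_k$. We repeatedly use the fact that a CMI equals the minimum KL divergence to a distribution with the corresponding conditional independence. Put $\bar\epsilon=\epsilon/\log(R/\epsilon)$.

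**Lemma 7** *Every triple satisfies $\mathrm E\,h_{ijk}(\mathcal X)\ge c\bar\epsilon$.*

**Proof:** Since $i$ separates $k$ from $j$, we have $I(Y_i;Y_j|Y_k,\mathcal X)=I_{ij}-I_{kj}\ge\epsilon$.

Fix $x$, let $p=P(Y_{ijk}|x)$, and let $q(y_k)q(y_i|y_k)q(y_j|y_k)$ attain $h=h_{ijk}(x)$. Mix each of the three factors with the uniform distribution at rate $\eta$. The result $\tilde q$ has the same conditional independence, and it satisfies $\tilde q\ge(\eta/R)^3$ and $\tilde q\ge(1-\eta)^3q$. In particular, $1-\mathrm{Aff}(p,\tilde q)\le h+2\eta$. Apply the inequality

$$KL(p\|\tilde q)\le2\big(2+\log\max(p/\tilde q)\big)\big(1-\mathrm{Aff}(p,\tilde q)\big)$$

of Birgé and Massart (1998), and average over $x$. This yields $\epsilon\le(4+6\log(R/\eta))(\mathrm Eh+2\eta)$. Take $\eta$ to be a small constant times $(\epsilon/R)^2$. ■

**Lemma 8** *Let $\rho\in\mathbb T$ have $\kappa(\rho)=1/3$. There are weights $\omega_{ijk}\ge0$ on the triples, summing to $1/3$, such that for all $\theta$ and $x$, the function $q(y)=\exp(\theta(y,x)-A_x(\theta,\rho))$ satisfies*

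$$\mathrm{Aff}(P(\cdot|x),q)\le\exp\Big(-\sum\omega_{ijk}h_{ijk}(x)\Big).$$

**Proof:** Write $\rho$ as an average of trees $T'$ with weights $\lambda_{T'}$. Let $p=P(\cdot|x)$, let $r=\sqrt{pq}/\mathrm{Aff}(p,q)$, and let $\delta=KL(r\|p)$. Let $\tau$ be the marginals of $r$, and write $I^r$ for information under $r$. Using the definition of $A_x$ and the bound $H(r)\le H_T(\tau)$,

$$\begin{aligned}-2\log\mathrm{Aff}(p,q)&=\delta+\mathrm E_r\log(r/q)\\&=\delta+A_x(\theta,\rho)-\theta(\tau,x)-H(r)\\&\ge\delta+H_\rho(\tau)-H_T(\tau)\\&=\delta+\sum_{T'}\lambda_{T'}\sum_{e\in T\setminus T'}\big(I^r_e-I^r_{\sigma(e)}\big),\end{aligned}\tag{4}$$

where $\sigma$ is the exchange bijection for $T'$. The coefficients of the double sum total $\kappa(\rho)=1/3$.

Consider one term. Name its endpoints so that $e=ij$, $\sigma(e)=kl$, and $(i,j,k)$ is a triple; possibly $l=j$. Two applications of the chain rule give

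$$I^r_{ij}-I^r_{kl}\ge I^r(Y_i;Y_j|Y_k)-I^r(Y_k;Y_j|Y_i)-I^r(Y_k;Y_l|Y_j).$$

The last two informations are each at most $\delta$, because $p$ has the corresponding conditional independences. The first equals $KL(r_{ijk}\|q')$ for some $q'$ with $Y_i\perp Y_j\,|\,Y_k$. By Jensen's inequality,

$$KL(r_{ijk}\|q')+KL(r_{ijk}\|p_{ijk})\ge-2\log\mathrm{Aff}(p_{ijk},q')\ge2h_{ijk}(x).$$

Since $KL(r_{ijk}\|p_{ijk})\le\delta$, the term is at least $2h_{ijk}(x)-3\delta$. Let $\omega_{ijk}$ be the total coefficient of the terms assigned to each triple. On substituting into (4), the multiples of $\delta$ cancel. ■

**Theorem 9** *Let $P\in\mathcal P(n,R,B,\epsilon)$. Algorithm 2 returns exactly $T$ with probability at least $1-\gamma$ if*

$$m\ge C\left(\frac{nR^4\log(Bnm)}{\bar\epsilon}+\frac{B^2(R^4+\log(n/\gamma))}{\bar\epsilon^{\,2}}\right).$$

**Proof:** Let $\epsilon_0=c\bar\epsilon$ be the bound in Lemma 7. By a multiplicative Chernoff bound, with probability at least $1-\gamma/4$ every triple has $\sum_th_{ijk}(x^t)\ge m\epsilon_0/2$. Condition on such inputs.

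Let $\mathcal K$ be the set of feasible points with $\kappa(\rho)=1/3$. At any fixed point of $\mathcal K$, Lemma 8 gives $\mathrm E\,e^{-(L-L^*)/2}\le e^{-m\epsilon_0/6}$, and so

$$\Pr[L-L^*\le m\epsilon_0/6]\le e^{-m\epsilon_0/12}.\tag{5}$$

Cover the possible values of $(\theta_e)_{e\in T}$ by at most $(3Bnm)^{nR^4}$ closed cubes of side $1/(nm)$. For each cube which meets $\mathcal K$, choose a representative $(\theta',\rho')$ minimizing $\bar L$ over the points of $\mathcal K$ in that cube. These choices do not depend on the outputs. By (5), with probability at least $1-\gamma/4$ every representative has $L>L^*+m\epsilon_0/6$.

Take any $(\theta,\rho)\in\mathcal K$ and its representative. The edges of $T$ contribute at most 2 to $|\langle\theta-\theta',\Psi\rangle|$, since $\|\Psi_{ij}\|_1\le2m$. On event (3), the other pairs contribute at most $B(\kappa(\rho)+\kappa(\rho'))\zeta\le B\zeta$. By (2) and the assumed sample size,

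$$L(\theta,\rho)\ge L(\theta',\rho')-2-B\zeta>L^*+1.$$

The computed point has $L\le L^*+1$. If it had $\kappa\ge1/3$, the segment joining it to the true model would meet $\mathcal K$, and by convexity the meeting point would have $L\le L^*+1$. Hence $\kappa<1/3$, and (1) gives $\hat T=T$. ■

## 5. Sample Complexity Lower Bounds

Two outputs can be correlated because they share an edge, or because the inputs push them in the same direction. We build models in which few examples cannot tell these causes apart, although every input is observed.

### 5.1. Fake Edges

Outputs take values $\pm1$. Each input is $X_i=(V,S_i)$, where $S_i$ is a sign and $V\in\{0,1,2\}$ is a *mode* shared by all vertices. Thus $R=6$. Modes 1 and 2 each have probability $p\le1/3$.

A *gadget* has three hubs $a_0,a_1,a_2$, each the root of its own private tree. The tree $T$ contains the private trees, the edge $a_1a_2$, and one *secret edge*, either $a_0a_1$ or $a_0a_2$. Fixed extra edges join all gadgets and leftover vertices into a spanning tree.

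An edge is *coupled* if its log-potential includes $Jy_iy_j$, where $\tanh J=1/2$. Private edges are coupled in every mode. The edge $a_1a_2$ and the extra edges are coupled only in mode 0. A secret edge $a_0a_v$ is coupled only in mode $v$, and the other nonzero mode is called *fake* for that gadget.

For $v\in\{1,2\}$, the gadget's *reference law* in mode $v$ is as follows. The outputs come from the zero-field Ising model which couples the private edges and the *active pair* $a_0a_v$. The signs come independently from a fixed law $\nu$. The reference law does not depend on the secret edge.

Outside its fake mode, a gadget has no fields and its signs follow $\nu$. In its other nonzero mode, it therefore follows the reference law exactly. In the fake mode, we will change the signs and add fields on the two active private trees, using a random *key* which is fixed across examples.

**Lemma 10** *Every such model has margin $p/11$. Suppose that, for all $m'\le\min\{m,20pm\}$, the law of $m'$ fake examples, averaged over the key, is within total variation $1/20$ of the reference law. If secret edges are chosen uniformly, and all secret edges and keys independently, then every learner misses an edge of any given gadget with probability at least $0.4$.*

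**Proof:** For each edge $e$, some mode of probability at least $p$ couples $e$ and places no field on its coupled component. In that mode, the endpoints of $e$ are uniform signs with correlation $1/2$. The endpoints of a longer path through $e$ are either independent or uniform with correlation at most $1/4$. The mutual informations at these two correlations are $0.130\ldots$ and $0.031\ldots$, which differ by more than $1/11$. At all other inputs, the difference is nonnegative by data processing. This proves the margin.

A given gadget has more than $20pm$ fake examples with probability at most $1/20$. Given the modes, its data in modes 1 and 2 are independent of all remaining data, and the remaining data do not depend on its secret edge or key. So under either secret edge, the whole sample is within total variation $1/10$ of one common law, and the two cases are within $1/5$ of each other. No tree contains all three edges among the hubs. Hence the learner includes both true hub edges with probability at most $(1+1/5)/2$. ■

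### 5.2. The Rate Is Optimal

**Theorem 11** *Let $R\ge6$, $B\ge1$ and $\epsilon\le1/33$. Put $M=(2+\epsilon m)\log(2+\epsilon m)$, and suppose $M\le cn$. Every learner which returns a tree from $m$ examples has*

$$\sup_P\mathrm E[\mathrm{err}]\ge cn/M\qquad\text{and}\qquad\sup_P\Pr[\mathrm{err}>0]\ge0.4,$$

*where $P$ ranges over $\mathcal P(n,R,B,\epsilon)$.*

**Proof:** Take $p=11\epsilon$. Each private tree is a star with $N$ leaves, where $4\mid N$. Let $\mathcal E$ be the set of vectors in $\{\pm1\}^N$ with product 1. Under $\nu$, the leaf signs of the stars are independent uniform elements of $\mathcal E$, and all other signs are constant. The key assigns an independent uniform $w\in\mathcal E$ to each active star.

In the fake mode, draw one uniform sign $U$. For each active star, independently draw its leaf signs uniformly from $\{s:\langle w,s\rangle=4U\}$, which is a subset of $\mathcal E$. On the edge from its hub $a$ to a leaf $l$, add the term $(J'/4)\,y_aw_ls_l$, where $\tanh^2J'=1/2$. All log-potentials are at most $J+J'/4<1$ in absolute value.

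Both active hubs now have total field $J'U$. Averaged over $U$, they have mean zero and correlation $1/2$, so the outputs have exactly their reference distribution. Given $U^1,\dots,U^{m'}$, the outputs and the two arrays of leaf signs are independent. It suffices to show that, for every such sequence, each array is within total variation $1/40$ of uniform on $\mathcal E^{m'}$.

Let $\beta_k(u)$ be the probability that $k$ fair signs sum to $u$. Relative to the uniform law on $\mathcal E$, one example has density $\mathbf 1[\langle w,s\rangle=4U]/(2\beta_N(4))$. Let $w,w'$ be independent keys, and let $k$ be the (even) number of places where they differ. Both indicators equal one exactly when the terms $w_ls_l$ sum to 0 on those places and to $4U$ elsewhere. So the $\chi^2$ divergence of the array satisfies

$$1+\chi^2=\mathrm E\,g(k)^{m'},\qquad g(k)=\frac{\beta_k(0)\,\beta_{N-k}(4)}{2\beta_N(4)^2}.$$

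Put $z=1-2k/N$. We have $\beta_k(u)\le\sqrt{2/(\pi k)}$ for even $k>0$, and $\beta_N(4)\ge e^{-C/N}\sqrt{2/(\pi N)}$. These give $g(k)\le e^{C/N}(1-z^2)^{-1/2}$ when $|z|\le1/2$, and $g(k)\le CN$ always. In both cases,

$$\log g(k)\le C/N+Cz^2\log N.$$

The variable $z$ is the mean of $N$ fair signs, conditioned on an event of probability $1/2$. Without conditioning, $\mathrm E\,e^{\lambda Nz^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. Conditioning at most doubles the mean of the nonnegative variable $e^{\lambda Nz^2}-1$. Thus $\chi^2\le1/400$ whenever $m'\le cN/\log N$, and the total variation is then at most $1/40$.

Since $m'\le220\epsilon m$, we can take $N=\Theta(M)$. Apply Lemma 10 to $\lfloor n/(3N+3)\rfloor$ gadgets. ■

For fixed $R\ge6$ and $B\ge1$, Theorems 5 and 11 show that the minimax expected error is $\tilde\Theta(n/(\epsilon m))$ throughout the range $\epsilon^{-2}\log n\lesssim m\lesssim n/(\epsilon\log n)$. For $1/n\le\epsilon\le1/33$, Theorems 9 and 11 show that exact recovery takes $\tilde\Theta(n/\epsilon)$ examples.

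### 5.3. Exponential Dependence on the Degree

The preceding construction uses large stars, so one might hope that $\mathrm{poly}(\Delta)\log n$ examples suffice at maximum degree $\Delta$. They do not. A deep tree can amplify many undetectably weak fields into one which almost determines its root.

**Theorem 12** *Fix $R\ge6$, $B\ge1$ and $\epsilon\le1/33$. Let $m^*$ be the least positive sample size at which some learner recovers $T$ with probability at least $2/3$ for every model in $\mathcal P(n,R,B,\epsilon)$ of maximum degree at most $\Delta$. Then*

$$c\min\{e^\Delta,n\}^{1/32}\ \le\ m^*\ \le\ e^{O(\Delta)}\log n.$$

**Proof of the lower bound:** Let $b=\lfloor\min\{\Delta-2,\log n\}\rfloor$. By decreasing $c$, we may assume that $b$, and hence $n$, exceeds a large absolute constant. Let $d$ be the largest integer with $6b^d\le n$.

Use $p=1/3$ and one gadget whose private trees are complete $b$-ary trees of depth $d$. Attach the leftover vertices to $a_0$ as a path, so all degrees are at most $b+2$. Let $\nu$ be uniform. Define $\eta>0$ by $\eta^2(b/4)^{d-1}=8$. Since $b\ge256$ and $b^d>n/(6b)$,

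$$b^d\eta^4=4b^2(16/b)^d\le4b^2\sqrt{6b/n}\le n^{-1/3}.\tag{6}$$

The key consists of independent uniform signs $w_l$ at the leaves of the two active trees. We define two laws on these trees. Under $P^0$, their outputs follow independent zero-field Ising models. Under $P^1$, the two hubs are coupled as well. Under both, each leaf has sign $S_l=w_lY_l\xi_l$, where the $\xi_l$ are independent signs of mean $\eta$, and all other signs are uniform.

The fake mode uses the law $P^1(s)P^0(y|s)$. Its conditional part has no coupling between the hubs, and it has the field term $\mathrm{atanh}(\eta)\,w_ls_ly_l$ at each leaf. By (6), all log-potentials are less than 1 in absolute value. We compare this law with $P^1$, and then $P^1$ with the reference law.

*The signs almost determine the hubs.* Work under $P^0$ with the key known. For a child $v$ of a hub $a$, let $\Sigma_v=\sum_lw_lS_l$, summed over the $b^{d-1}$ leaves below $v$. Then $\mu=\mathrm E[Y_v\Sigma_v]=\eta(b/2)^{d-1}$, so $\mu^2=8b^{d-1}$. Each leaf has at most $b^r$ leaves at distance $2r$, and its output has correlation $4^{-r}$ with each of theirs. Hence

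$$\mathrm E\,\Sigma_v^2\le b^{d-1}+\eta^2b^{d-1}\sum_{r=1}^{d-1}(b/4)^r\le\Big(\frac18+\frac98\Big)\mu^2.$$

By Chebyshev's inequality, the vote $\mathrm{sign}(\Sigma_v)$, with ties broken fairly, equals $Y_v$ with probability at least $3/4$. Whether it does so is independent of $Y_vY_a$. So the $b$ products of the votes with $Y_a$ are independent signs of mean at least $1/4$. By Hoeffding's inequality, the majority vote errs with probability at most $e^{-b/32}$.

*The fake law is close to $P^1$.* Let $\Xi$ be the product of the two hub outputs. Then $P^1=(1+\Xi/2)P^0$, and the fake law is $(1+\mathrm E^0[\Xi|S]/2)P^0$. Their total variation distance is

$$\tfrac14\,\mathrm E^0\big|\Xi-\mathrm E^0[\Xi|S]\big|.$$

This is at most the Bayes error for predicting $\Xi$ from $S$, which is at most $2e^{-b/32}$.

*The law $P^1$ is close to the reference law.* The two have the same output distribution. Given $m'$ output vectors, and averaging over the key, the leaves are independent. Each contributes a factor

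$$\tfrac12\big[(1+\eta^2)^{m'}+(1-\eta^2)^{m'}\big]\le\exp(m'^2\eta^4/2)$$

to $1+\chi^2$. There are $2b^d$ leaves, so (6) gives $1+\chi^2\le\exp(m'^2n^{-1/3})$.

If $m\le e^{b/32}/80$, then $m\le n^{1/32}$, and each of the two comparisons costs at most $1/40$ in total variation over $m'\le m$ examples. Lemma 10 bounds the success probability by $0.6$. ■

**Proof of the upper bound:** We use exhaustive neighborhood search, as in Bresler et al. (2008). For a distribution $q$ on pairs, let $q^\times$ be the product of its marginals, and let

$$\mathrm{dep}(q)=\sum_{u,u',v,v'}|q(u,v)q(u',v')-q(u,v')q(u',v)|.$$

The triangle inequality gives $\|q-q^\times\|_1\le\mathrm{dep}(q)\le4\|q-q^\times\|_1$.

Let $ij\in T$ and $q=P(Y_{ij}|x)$. By Lemma 1, $I(q)\le\sum(q-q^\times)\iota_{ij}\le4B\|q-q^\times\|_1$. Since $I_{ij}\ge\epsilon$, we get $\mathrm E\,\mathrm{dep}(q)\ge\epsilon/(4B)$. Conditioning on all other outputs multiplies $q$ by a function of the form $f(y_i)g(y_j)\ge e^{-8B\Delta}$. This multiplies each term of $\mathrm{dep}(q)$ by at least $e^{-16B\Delta}$. By the inequalities of Pinsker and Jensen,

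$$I(Y_i;Y_j|\mathcal Y\setminus Y_{ij},\mathcal X)\ge\delta:=\tfrac12\big(e^{-16B\Delta}\epsilon/(16B)\big)^2.$$

For a set $A\not\ni i$, the entropy $H(Y_i|Y_A,X_A,X_i)$ equals $H(Y_i|\mathcal Y\setminus Y_i,\mathcal X)$ if $A$ contains all neighbors of $i$. Otherwise it is larger by at least $\delta$. For $|A|\le\Delta$, these entropies involve at most $2\Delta+2$ variables each. Empirical counts from $e^{O(\Delta)}\log n$ examples therefore estimate all of them within $\delta/5$, with probability at least $2/3$. The neighborhood of $i$ is then the smallest $A$ whose estimate is within $\delta/2$ of the least estimate. ■

## 6. Discussion

Every tree CRF which global CMI identifies with a margin can be recovered in polynomial time, with no restriction on its degrees or its input distribution. The price of conditioning is statistical. Without inputs, the expected number of missed edges falls exponentially with the sample size. With local inputs, its worst-case value falls only as $1/m$ until the sample size is nearly linear in $n$.

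Our results are theoretical, and they assume discrete variables and a correctly specified tree model. We have not shown that the full $n/(\epsilon m)$ tradeoff can be attained with a running-time exponent independent of $\epsilon$, or with polynomial dependence on $B$. Our lower bounds also use an unknown input distribution which depends on the key. It would be useful to know how far unlabeled inputs can reduce the number of labeled examples.
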